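# The Statistical Price of Near-Orthogonality: Sharp Sample Complexity for Bregman-Regularized Kernel Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-orthogonality regularization penalizes a Bregman divergence between the identity and the Gram matrix of $K$ functions in a reproducing kernel Hilbert space (RKHS). We determine, up to logarithms, how the value $r$ of this penalty controls the worst-case generalization error of $m$-sparse kernel coding. For $m\le\sqrt K$ and accuracy $\varepsilon\lesssim 1/\sqrt m$, the number of samples necessary and sufficient for uniform convergence is
$$\varepsilon^{-2}\big(K+m\min\{K,r/\varepsilon^2\}+m\,\mathcal B(r)\big),$$
where $\mathcal B(r)$ is an explicit measure of how much degeneracy the penalty permits. The formula covers every spectral Bregman regularizer with positive curvature at the identity. It reveals a regime in which the error decays only as the fourth root of the sample size. It also ranks the standard regularizers. The von Neumann divergence is equivalent to the pairwise Frobenius penalty, while the log-determinant divergence saves up to a factor $m$ in samples.

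## 1 INTRODUCTION

Many kernel methods learn several RKHS functions at once. Xie, Poczos and Xing (2017) proposed to regularize them by pulling their Gram matrix toward the identity. They used three Bregman matrix divergences: the squared Frobenius norm (SFN), the von Neumann divergence (VND) and the log-determinant divergence (LDD). Their main claim is that this reduces overfitting. They also conjectured that the global measures, VND and LDD, are preferable to the pairwise SFN.

Their analysis settles neither point. Its sparse coding bound involves the largest cosine between two atoms, inside a logarithm, and does not involve the value of the regularizer. It has no matching lower bound, and SFN and VND are left for future work.

In this work we answer both questions for the worst-case generalization error of kernel sparse coding. The difficulty is that a Bregman penalty constrains only a sum over eigenvalues. A small value allows many slightly perturbed directions, or a few nearly singular ones, and it need not imply useful incoherence or a restricted isometry property. The two kinds of deviation turn out to have very different statistical costs.

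Our contributions are:

- We prove matching upper and lower bounds, free of the input dimension, at every level of a general spectral Bregman regularizer.
- We identify a regime with sample complexity $mr/\varepsilon^4$, shared by all these regularizers.
- We show that, measured by worst-case generalization, the conjecture is true for LDD and false for VND. What matters is a logarithmic barrier at singular Gram matrices.

Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the results and Section 5 concludes. All proofs are in the supplements.

## 2 RELATED WORKS

Maurer and Pontil (2010) proved dimension-free bounds for coding schemes. For well-conditioned dictionaries these require about $K^2/\varepsilon^2$ samples. Vainsencher et al. (2011) treated $m$-sparse codes and kernels under incoherence, and asked for lower bounds. The sparse coding bound of Xie et al. (2017) has the form of their dimension-dependent kernel bound. Gribonval et al. (2015) replaced incoherence by a lower restricted isometry property, again with dimension dependence. Jung et al. (2016) proved lower bounds for a different task, recovering the dictionary of a generative model. Xie et al. (2018) analyzed convex relaxations of the Bregman regularizers in metric learning.

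Our proofs borrow several ideas. The upper bound uses Shapley–Folkman-type convexification, Maurey's sampling method and multilevel Monte Carlo (Giles, 2008). The lower bounds use error-reduction codes (Spielman, 1996), the conflict graph of Feige et al. (1996) and bit extraction (Bartlett et al., 1998).

## 3 METHOD

### 3.1 NEAR-ORTHOGONALITY REGULARIZERS

A dictionary is a tuple of linearly independent atoms $f_1,\dots,f_K$ in an infinite-dimensional separable Hilbert space $\mathcal H$. We view it as an operator $F:\mathbb R^K\to\mathcal H$. If $G=F^*F$ has eigenvalues $\lambda_i$, a spectral Bregman divergence from the identity has the form
$$\Omega_\varphi(F)=\sum_{i=1}^K\varphi(\lambda_i).$$
We call a convex function $\varphi$ on $(0,\infty)$ *admissible* if
$$\varphi(x)\ge(\sqrt x-1)^2\ \text{ for all }x,\qquad \varphi(x)\le C_\varphi(x-1)^2\ \text{ on }[\tfrac12,\tfrac32].$$
Any convex generator with a positive second derivative at $1$ gives an admissible $\varphi$ after rescaling. SFN, VND and LDD are admissible, with
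$$\varphi_{sfn}=(x-1)^2,\qquad \varphi_{vN}=x\log x-x+1,\qquad \varphi_{ld}=x-1-\log x.$$
These three agree up to constants on well-conditioned dictionaries, so it is meaningful to compare them at the same level.

Write $\mathbb F(r)=\{F:\Omega_\varphi(F)\le r\}$.

### 3.2 KERNEL SPARSE CODING

We identify an input with its feature vector $x\in\mathcal H$ and assume $\|x\|\le1$. The loss is
$$\ell_F(x)=\min_{\|a\|_0\le m}\|x-Fa\|^2 .$$
Let $L(F)$ be its expectation and $\widehat L(F)$ its average over $N$ independent samples. The worst-case generalization error is
$$\Delta_N(r)=\sup_{\text{distributions}}\ \mathbb E\sup_{F\in\mathbb F(r)}\big(L(F)-\widehat L(F)\big).$$
The sample complexity $N_\varphi(\varepsilon,r)$ is the least $N_0$ such that $\Delta_N(r)\le\varepsilon$ for all $N\ge N_0$.

The choice of regularizer will enter through its *precision budget*
$$\mathcal B_\varphi(r)=\max\{\rho b:\ \rho\in\{0,\dots,K\},\ b\in\{1,\dots,m\},\ \rho\,\varphi(2^{-b})\le r\}.$$
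This records how many eigenvalues can be made small, and by how many binary orders of magnitude.

Throughout, $c,C$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

## 4 ANALYSIS

The analysis has two steps. The first bounds the number of distinguishable loss patterns on a sample.

**Lemma 1** *Fix $x_1,\dots,x_N$ and $0<\eta\le1$, and let $\Lambda=\log(2KN(2+r)/\eta)$. The set $\{(\ell_F(x_n))_{n\le N}:F\in\mathbb F(r)\}$ has an $\ell_\infty$ cover of radius $\eta$ and log-size at most*
$$C\Lambda^C\eta^{-2}\Big(K+m\min\{K,\ r(m+\eta^{-2})\}+m\,\mathcal B_\varphi(r)\Big).$$

The second step shows that each term is needed. A class *shatters* $x_1,\dots,x_T$ with margin $\gamma$ if there are thresholds $t_j$ such that, for every $s\in\{\pm1\}^T$, some member satisfies $s_j(\ell_F(x_j)-t_j)\ge\gamma$ for all $j$.

**Lemma 2**

*(a) $\mathbb F(0)$ shatters $K$ points with margin $1/2$.*

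*(b) Let $m\ge C$, $g=c/\log^3m$ and $0<\delta\le cg$. If an integer $q\ge1$ satisfies $16mq\le K$ and $CC_\varphi mq\delta^2\le r$, then $\mathbb F(r)$ shatters $cqm^2/(\delta^2\log m)$ points with margin $cg\delta$.*

*(c) If integers $\rho,b$ satisfy $8m\le\rho\le K$, $C\log K\le b\le m$ and $\rho\varphi(2^{-b})\le r$, then $\mathbb F(r)$ shatters $c\rho mb$ points with margin $c$.*

Together they give the main result.

**Theorem 1** *Let $\varphi$ be admissible, $K\ge\max\{2,m^2\}$ and $0<\varepsilon\le c/\sqrt m$. For every $r\ge0$,*
$$N_\varphi(\varepsilon,r)=\widetilde\Theta\left(\frac{K+m\min\{K,\ r/\varepsilon^2\}+m\,\mathcal B_\varphi(r)}{\varepsilon^2}\right),\tag{1}$$
*where $\widetilde\Theta$ hides constants depending on $C_\varphi$ and powers of $\log(K(2+r)/\varepsilon)$. The lower bound holds already for the Gaussian kernel in sufficiently high input dimension.*

Since $\varphi_{ld}(2^{-b})\asymp b$, while $\varphi_{sfn}(2^{-b})\asymp\varphi_{vN}(2^{-b})\asymp1$, Eq. (1) specializes as follows.

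| Regularizer | $\varepsilon^2N_\varphi(\varepsilon,r)$, up to logarithms |
|---|---|
| LDD | $K+m\min\{K,r/\varepsilon^2\}+m\min\{r,Km\}$ |
| SFN, VND | $K+m\min\{K,r/\varepsilon^2\}+m^2\min\{r,K\}$ |

The theorem has four consequences, each up to logarithms.

First, approximate orthogonality gives the full benefit of exact orthogonality if and only if $r\lesssim K\varepsilon^2/m$, provided $m$ exceeds the hidden logarithms. For $K\varepsilon^2/m\le r\le K\varepsilon^2$ the sample complexity is $mr/\varepsilon^4$. In this range the error decays as $(mr/N)^{1/4}$, for every admissible regularizer.

Second, decreasing the regularizer does not always help. For LDD the sample complexity stays at $Km/\varepsilon^2$ throughout $K\varepsilon^2\le r\le K$. Between $r=K$ and $r=Km$, each unit of LDD costs $m/\varepsilon^2$ samples.

Third, being global does not by itself improve generalization. VND matches SFN at every level. LDD is better than both for $K/m\ll r\ll Km$, and the gap is a factor $m$ at $r=K$.

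Fourth, LDD is extremal. For $r\le K$ it has the smallest sample complexity of any admissible regularizer. Another regularizer matches it at $r=K$ exactly when $\mathcal B_\varphi(K)=\widetilde O(K)$, that is, when $\varphi(2^{-b})=\widetilde\Omega(b)$ for $b\le m$. The logarithm is thus the weakest barrier that suffices.

The upper bound also justifies using LDD as an additive penalty, with no restriction on $m$.

**Corollary 1** *With probability at least $1-\delta$, every minimizer $\widehat F$ of $\widehat L+\lambda\Omega_{ld}$ satisfies*
$$L(\widehat F)\le\inf_F\{L(F)+2\lambda\Omega_{ld}(F)\}+\widetilde O\Big(\sqrt{mK/N}+\frac m{\lambda N}\Big),$$
*where $\widetilde O$ hides logarithms of $K,N,1/\lambda,1/\delta$.*

## 5 CONCLUSIONS AND FUTURE WORKS

We have determined how a Bregman near-orthogonality penalty controls uniform convergence in kernel sparse coding. Its curvature at the identity produces the $\varepsilon^{-4}$ regime, and its growth near singular matrices accounts for the differences between regularizers.

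The lower bounds concern the largest generalization error in $\mathbb F(r)$. They do not bound the excess risk of every learning algorithm, and they do not contradict good performance of VND on particular datasets. The logarithmic factors, and the ranges $m>\sqrt K$ and $\varepsilon\gg1/\sqrt m$, remain open.

---

# SUPPLEMENTS

## A PROOF OF LEMMA 1

We isolate a small core of atoms responsible for ill-conditioning. Most other atoms interact weakly, so their contribution can be convexified and then estimated by subsampling. The *cost* of a description is the logarithm of its number of possible values.

We use four standard facts.

**(F1)** For any seminorm $p$, a Euclidean ball of radius $R$ contains an $\eta$-net for $p$ of log-size at most $C(R\,\mathbb Ep(\mathbf g)/\eta)^2$, where $\mathbf g$ is standard Gaussian (Pajor and Tomczak-Jaegermann, 1986). In particular, for a unit vector $u$, specifying $(\langle u,x_n\rangle)_n$ within $\tau$ costs $C\Lambda/\tau^2$.

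**(F2)** Given $e^{Cm\Lambda}$ subspaces of dimension at most $m+1$, a normalized Gaussian matrix with $d=\lceil C'm\Lambda/\eta^2\rceil$ rows preserves squared norms on all of them within $1\pm\eta$, with probability at least $1/2$ (Vershynin, 2018).

**(F3)** Any $s$ polynomials of degree at most $D$ in $v$ variables have at most $(CsD)^v$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993).

**(F4)** If $\pi_i\in[0,1]$ and $\sum\pi_i\le k\in\mathbb N$, there is a random $0/1$ vector $\xi$ with mean $\pi$, $\sum\xi_i\le k$ and $\operatorname{Cov}\xi\preceq2\operatorname{diag}\pi$. Indeed, add dummy coordinates to make the sum $k$, and round with fixed sum and negative correlations (Srinivasan, 2001). The covariance is then a weighted graph Laplacian, so it is at most twice its diagonal.

### A.1 THE CORE

**Lemma 3** *Let $F\in\mathbb F(r)$. There are a set $H\subseteq[K]$ with $|H|\le Cmr\Lambda$ and complement $P$, and an isometry $U:\mathbb R^P\to\mathcal H$ with $U^*F_H=0$, such that:*

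1. *$\|a_P\|\le6\|Fa\|$ for every $m$-sparse $a$;*
2. *$\|F_P-U\|_F\le5\sqrt r$;*
3. *$A=U^*(F_P-U)$ is symmetric and $A\succeq-I$.*

*Proof.* Start with $H_0=\emptyset$. At step $j$, choose an $m$-sparse $a^j$ with $\|Fa^j\|\le1$ that maximizes the norm $\nu_j$ of its restriction to $H_{j-1}^c$. Stop if $\nu_j\le6$. Otherwise let $e^j$ be that restriction divided by $\nu_j$, and set $H_j=H_{j-1}\cup\operatorname{supp}a^j$. After $J\le K$ completed steps, $H=H_J$ satisfies property 1.

The $e^i$ are orthonormal. The matrix $Z_{ij}=\langle e^i,a^j\rangle/\nu_i$ is triangular with unit diagonal, and $|Z_{ij}|\le1$ by maximality. So $\det Z=1$ and $\|Z\|\le K$.

Let $\rho\le4r$ be the number of eigenvalues of $G$ below $1/4$. The component of each $a^j$ orthogonal to their eigenspace has norm at most $2$. Hence $Z$ is within squared Frobenius distance $J/9$ of a matrix of rank at most $\rho$. If $J\ge2\rho$, the AM–GM inequality for its $J-\rho$ smallest squared singular values gives $1\le K^\rho2^{-(J-\rho)}$. In all cases $J\le\rho(2+\log_2K)$, which bounds $|H|\le mJ$.

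Let $V$ be the polar factor of $F$, so that $\|F-V\|_F^2=\sum(\sqrt{\lambda_i}-1)^2\le r$. Let $Q$ project onto the span of $F_H$. It has rank $|H|$, so
$$\|QV_P\|_F^2\le|H|-\|QV_H\|_F^2=\|(I-Q)(V_H-F_H)\|_F^2\le r.$$
Thus $Y=(I-Q)F_P$ satisfies $\|Y-V_P\|_F\le2\sqrt r$.

Let $U$ be the polar factor of $Y$. It is the isometry nearest to $Y$, so $\|Y-U\|_F\le2\sqrt r$, and property 2 follows. Finally, $U^*F_H=0$ and $A=(Y^*Y)^{1/2}-I$. ∎

### A.2 WEAKLY INTERACTING ATOMS

Let $T_k(v)$ be the sum of the $k$ largest values of $v_i^2$. Fix $R\ge1$ and a matrix $M$ with columns of norm at most $\sigma$. For $\|z\|\le1$, define
$$h(a)=\|a\|^2-2\langle z,a\rangle,\qquad \Gamma_k(u)=\max_{\|\theta\|\le R}\big[-T_k(z-M^\top\theta)-2\langle\theta,u\rangle\big].$$
Taking $\theta=0$ shows that $\Gamma_k\ge-1$.

**Lemma 4** *For every $u$,*
$$\Gamma_k(u)\le\min_{\|a\|_0\le k}\big[h(a)+2R\|Ma-u\|\big]\le\Gamma_k(u)+4R\sigma\sqrt{\Gamma_k(u)+2}.$$

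*Proof.* We have $-T_k(z-M^\top\theta)=\min_{\|a\|_0\le k}[h(a)+2\langle\theta,Ma\rangle]$, which gives the first inequality. The minimizers lie in a fixed compact set. By the minimax theorem there is therefore a random $k$-sparse $a$ with
$$\Gamma_k(u)=\mathbb Eh(a)+2R\|M\mathbb Ea-u\|.$$
Since $h(a)\ge\|a\|^2/2-2$, we get $\mathbb E\|a\|^2\le2\Gamma_k(u)+4$.

Put $\pi_i=\Pr(a_i\ne0)$ and $\alpha_i=\mathbb E[a_i\mid a_i\ne0]$, with $\alpha_i=0$ if $\pi_i=0$. Let $a'_i=\alpha_i\xi_i$, with $\xi$ from (F4). Then $a'$ is $k$-sparse, $\mathbb Ea'=\mathbb Ea$ and $\mathbb Eh(a')\le\mathbb Eh(a)$. Moreover,
$$\mathbb E\|M(a'-\mathbb Ea')\|^2\le2\sigma^2\sum_i\pi_i\alpha_i^2\le2\sigma^2\,\mathbb E\|a\|^2.$$
Some realization of $a'$ gives the second inequality. ∎

**Lemma 5** *Let $\sigma\le m^{-1/2}$ and let $R$ be an absolute constant. As $U$ ranges over isometries, the functions*
$$(n,k,\theta)\mapsto T_k(U^*x_n-M^\top\theta),\qquad k\le m,\ \|\theta\|\le R,$$
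*can be specified uniformly within $C\eta$ at cost $C\Lambda^C\eta^{-2}(K+m\|M\|_F^2/\eta^2)$.*

*Proof.* Put $\tau=\eta/\sqrt m$ and $\kappa=\eta/\Lambda^2$. The seminorm $\sqrt{T_k}$ is at most $\sqrt m\|\cdot\|_\infty$, and is at most $1+R$ on the vectors in question. Entrywise errors of size $O(\tau)$, and relative errors of size $O(\kappa)$, therefore change $T_k$ by $O(\eta)$.

*Rounding the interaction.* Assign coordinate $i$ to the least class $j\ge0$ with $\|M_i\|\le2^j\tau$. There are $O(\Lambda)$ classes. By (F1), the restrictions of $M^\top\theta$ to class $j$ have an $\ell_\infty$ $\tau$-net of log-size $C\Lambda4^j$. Round each class to its net, obtaining $y$ with $\|y\|_\infty\le R/\sqrt m$. It suffices to estimate $T_k(v)$, where $v_i=|\langle u_i,x_n\rangle-y_i|$ and $u_i$ are the columns of $U$.

*A ladder of approximations.* Let $\tau_s=(1+R)2^{-s}$, and let $J=O(\Lambda)$ be the first index with $\tau_J\le\tau$. By (F1), approximate $(\langle u_i,x_n\rangle)_n$ within $\tau_s$ by $(z^s_{in})_n$. Set $v_i^0=0$ and
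$$v_i^s=\begin{cases}v_i^{s-1}&\text{if }\tau_s<\kappa v_i^{s-1},\\ (|z^s_{in}-y_i|-3\tau_s)_+&\text{otherwise.}\end{cases}$$
Once the first case occurs, it persists. Until then, $(v_i-4\tau_s)_+\le v_i^s\le(v_i-2\tau_s)_+$. So the sequence is nondecreasing, and $0\le v_i-v_i^J\le4\tau+8\kappa v_i$. It suffices to estimate $T_k(v^J)$.

Let $t$ range over a grid of spacing $\eta/m$ in $[0,(1+R)^2+1]$, and set
$$\omega_{is}=((v_i^s)^2-t)_+-((v_i^{s-1})^2-t)_+\ \ge 0.$$
If $\omega_{is}\ne0$, then $v_i-v_i^{s-1}\le8\tau_s$ and $v_i\le9\tau_s/\kappa$. Hence
$$\omega_{is}\le16\tau_sv_i,\qquad \omega_{is}\le144\tau_s^2/\kappa.\tag{2}$$

*Subsampling.* Let $D_j=C\Lambda4^j$ with $C$ large. For $i$ in class $j$, keep each pair $(i,s)$ independently with probability $p_{is}=\min\{1,D_j\tau_s^2/\kappa^2\}$. For each kept pair, record its index and the vectors $z_i^1,\dots,z_i^s$. This costs $C\Lambda/\tau_s^2$ and determines $\omega_{is}$ for all $(n,y,t)$. Since $4^j\le1+4\|M_i\|^2/\tau^2$, the expected total cost is within the claimed bound.

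Estimate $S_j=\sum_{i\in\text{class }j}((v_i^J)^2-t)_+$ by the sum $\widehat S_j$ of $\omega_{is}/p_{is}$ over the kept pairs of that class. This estimate is unbiased. Let $X_j$ be the part of $S_j$ contributed by all but the $m$ largest coordinates of $v^J$ in the class.

By (2), each summand with $p_{is}<1$ is at most $C\kappa/D_j$. Apply the first bound of (2) to the $m$ largest coordinates and the second to the rest. This gives
$$\operatorname{Var}\widehat S_j\le C(J\kappa^2+\kappa X_j)/D_j.$$
By Bernstein's inequality, $|\widehat S_j-S_j|\le X_j+C\kappa\sqrt J$ except with probability $2e^{-D_j}$. Take a union bound over $j$, $n$, $t$ and the net of class $j$, and apply Markov's inequality to the cost. Some outcome satisfies all these estimates and has at most four times the expected cost.

*Decoding.* For every $t$,
$$kt+\sum_jS_j\ge T_k(v^J)+\sum_jX_j.$$
Now take the first grid value $t$ at or above the $(k+1)$-st largest squared coordinate, interpreted as zero if there is none. All $X_j$ then vanish, and the left side is at most $T_k(v^J)+\eta$. Therefore $\min_t[kt+\sum_j\widehat S_j]=T_k(v^J)+O(\eta)$. ∎

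### A.3 DESCRIBING A DICTIONARY

It suffices to obtain accuracy $O(\eta)$ for $\eta$ below a small constant. Draw a Gaussian matrix $\Pi$ as in (F2), independently of $F$. We show that, with probability at least $1/2$, the loss vector of $F$ has a short description given $\Pi$.

This is enough. Given a finite family of loss vectors separated by a large multiple of $\eta$, some $\Pi$ works for half of them, and these must receive distinct descriptions. That bounds the packing number, and hence the covering number. It also lets us work in finite dimension.

Take $H,P,U,A$ from Lemma 3. Put $W_H=F_H$, $W_P=F_P-U$ and, for a sample point $x$, $z=U^*x$. Then
$$\mathcal Q(a):=\|x-Fa\|^2=\|x-Wa\|^2+2a_P^\top Aa_P+\|a_P\|^2-2\langle z,a_P\rangle.\tag{3}$$
Assume that (F2) holds for all spans of one sample point and $m$ columns of $W$.

**Step 1: the core.** Write $F_H=QZ$ by Gram–Schmidt, always selecting the column with the largest residual. Here $Q$ is an isometry and $Z$ is upper triangular. After $i-1$ steps all residual columns have norm at most $Z_{ii}$. So the $i$-th largest singular value of $F_H$ is at most $\sqrt KZ_{ii}$.

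Let $b_i\ge0$ be the least integer with $2^{-b_i}\le Z_{ii}$. For $1\le b\le m$, at most $\mathcal B_\varphi(r)/b$ eigenvalues of $G$ are at most $2^{-b}$. By eigenvalue interlacing,
$$\sum_{i\in H}\min\{b_i,m\}\le C\Lambda\big(|H|+\mathcal B_\varphi(r)\big).\tag{4}$$

Let $\eta'=\eta/((1+\sqrt r)\sqrt{dK})$. Choose the columns of a matrix $E$ successively, with entries of magnitude at most $\eta'$, so that column $i$ of
$$\widehat W_H=\Pi F_H+EZ$$
lies in $\eta'2^{-b_i}\mathbb Z^d$. Record $H$, its ordering, and the columns with $b_i\le m$. As $\|F\|\le1+\sqrt r$, each such column costs $Cd(b_i+\Lambda)$. Call the remaining core columns *free*; they are handled in Step 4.

For $m$-sparse $a$, Lemma 3 gives $\|F_Ha_H\|\le7(1+\sqrt r)\|Fa\|$. Hence $\|EZa_H\|\le7\eta\|Fa\|$.

**Step 2: the interactions.** Apply (F1) to Frobenius balls. It gives a matrix $\widehat W_P$ and a symmetric matrix $\widehat A$, both of Frobenius norm $O(\sqrt r)$, such that for $m$-sparse $a\in\mathbb R^P$,
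$$\|(\widehat W_P-\Pi W_P)a\|\le\eta\|a\|,\qquad |a^\top(\widehat A-A)a|\le\eta\|a\|^2.$$
The Gaussian means of both seminorms are $O(\sqrt d)$, so the cost is $Crd/\eta^2$.

Stack $\widehat W_P$ above $\widehat A$. Let $\mathcal I\subseteq P$ index the columns of norm at most $\sigma=\min\{\eta,m^{-1/2}\}$, and let $M$ consist of these columns. For each of the at most $Cr/\sigma^2$ indices in $P\setminus\mathcal I$, record an approximation $\widehat z_i$ of $z_i$ within $\eta/\sqrt m$ on the whole sample. This costs $Cm\Lambda/\eta^2$ per index.

Define
$$B(a)=\|\Pi x-\widehat Wa\|^2+2a_P^\top\widehat Aa_P+\sum_{i\in P\setminus\mathcal I}(a_i^2-2\widehat z_ia_i),$$
and define $h$ and $\Gamma_k$ using $z_{\mathcal I}$ and $M$. For $m$-sparse $a$, the quantities $\|Fa\|$, $\|a_P\|$ and $\|x-Wa\|$ are all at most $C(1+\sqrt{\mathcal Q(a)})$. Comparing with (3),
$$|B(a)+h(a_{\mathcal I})-\mathcal Q(a)|\le C\eta(1+\mathcal Q(a)).\tag{5}$$

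**Step 3: convexification.** Let $\mathcal N$ be a support-preserving $\eta/(1+\sqrt r)$-net of the $m$-sparse vectors of norm at most $6$ in $\mathbb R^P$. It has log-size $O(m\Lambda)$. Set
$$\widetilde\ell(x)=\inf\big\{B(b)+\Gamma_{k(b)}(Mb_{\mathcal I}):\ \|b\|_0\le m,\ b_P\in\mathcal N\big\},$$
where $k(b)=m-|\operatorname{supp}b\setminus\mathcal I|$. We claim that $\widetilde\ell(x)=\ell_F(x)+O(\eta)$ for a suitable absolute constant $R$.

An optimal code $a$ has $\|Fa\|\le1$, so $\|a_P\|\le6$. Rounding $a_P$ to $\mathcal N$ changes $\mathcal Q$ by $O(\eta)$. The first inequality of Lemma 4, together with (5), gives $\widetilde\ell\le\ell_F+C\eta$.

Conversely, take a feasible $b$ with $B(b)+\Gamma\le2$, where $\Gamma=\Gamma_{k(b)}(Mb_{\mathcal I})$. Since $A\succeq-I$, we have $B(b)\ge\|\Pi x-\widehat Wb\|^2-C$. As $\Gamma\ge-1$, both $\Gamma$ and $\|\Pi x-\widehat Wb\|$ are bounded independently of $R$.

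Lemma 4 gives an $m$-sparse $a$, equal to $b$ outside $\mathcal I$, with
$$h(a_{\mathcal I})+2R\zeta\le\Gamma+CR\eta,\qquad\zeta=\|M(a-b)_{\mathcal I}\|.$$
For $\eta\le1/R$, this bounds $\|a_{\mathcal I}\|$ and $\zeta$ independently of $R$. Using the symmetry of $\widehat A$, we get $B(a)-B(b)\le C_1\zeta$ with $C_1$ independent of $R$. Fix $R=\max\{1,C_1\}$. Then
$$B(a)+h(a_{\mathcal I})\le B(b)+\Gamma+C\eta,$$
and (5) proves the claim.

Now replace $T_k$ inside $\Gamma_k$ by its description from Lemma 5. This changes $\widetilde\ell$ by $O(\eta)$.

**Step 4: the free columns.** Fix everything recorded so far. Each $\widetilde\ell(x_n)$ is a minimum of $e^{O(m\Lambda)}$ expressions
$$\operatorname{dist}^2\big(v,\operatorname{span}\widehat W_S\big)+\text{constant},\qquad S\subseteq H,\ |S|\le m,$$
in which $v$ and the constant are known. Such a squared distance is a ratio of Gram determinants for a maximal independent subset of the columns in $S$.

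All comparisons of $\widetilde\ell(x_n)$ with multiples of $\eta$ in $[-1,2]$ are therefore determined by the signs of $e^{O(m\Lambda)}$ polynomials of degree $O(m)$ in the free columns. By (F3), recording the sign pattern costs $Cdm\Lambda$ per free column.

Using (4), the total cost is at most
$$C\Lambda^C\eta^{-2}\big(K+m|H|+mr(m+\eta^{-2})+m\mathcal B_\varphi(r)\big),$$
with $|H|\le Cmr\Lambda$. Alternatively, take $H=[K]$ and use only Steps 1 and 4. That costs $C\Lambda^C\eta^{-2}m(K+\mathcal B_\varphi(r))$. The smaller of the two bounds proves Lemma 1. ∎

## B PROOF OF LEMMA 2

We pad every dictionary to $K$ atoms with fresh orthonormal vectors. This changes neither its regularizer nor its losses on our points.

For part (a), take orthonormal vectors $e_i,e_i'$ for $i\le K$. Use the points $e_i$, and choose each $f_i\in\{e_i,e_i'\}$. The loss at $e_i$ is then $0$ or $1$ as desired.

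### B.1 PART (b): NEARLY ORTHONORMAL DICTIONARIES

We make the choice of support look up one bit of a stored string. Because the atoms interact weakly, a wrong answer must violate many constraints to be visible in the loss.

**Lemma 6** *For large $m$ there are $\mu\ge cm/\log m$ and a system of $m$ Boolean constraints with the following properties. Each constraint has a fixed scope of three variables, and each variable occurs in at most $C$ scopes. Each predicate depends only on $w\in\{0,1\}^\mu$ or only on $j\in[\mu]$. If $w_j=1$, the system is satisfiable. If $w_j=0$, every assignment violates at least $gm$ constraints, where $g=c/\log^3m$.*

*Proof.* Let $\mu=2^h$, $n_0=1$ and $n_i=2n_{i-1}+\lfloor2n_{i-1}/h\rfloor$. Then $2^i\le n_i\le e2^i$ for $i\le h$. Put $t_i=c_12^i/h^2$ with $c_1$ small.

*Parity checks.* Let $p=2n_{i-1}$. There is a $\lfloor p/h\rfloor\times p$ matrix $H_i$ over the binary field, with at most 16 ones per column, whose Hamming weights satisfy
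$$|H_ie|\ge8|e|\quad\text{whenever }|e|\le2t_i.\tag{6}$$
This is vacuous if $2t_i<1$. Otherwise there are at least $p/(2h)$ rows, and we let each column be a sum of 16 random unit vectors. The probability that some $s\le2t_i$ columns hit fewer than $12s$ distinct rows is at most
$$\binom ps2^{16s}(32sh/p)^{4s}\le\big(Ch^4(s/p)^3\big)^s\le4^{-s}.$$
These probabilities sum to less than one. If $16s$ choices hit at least $12s$ rows, then at least $8s$ rows are hit exactly once. This proves (6).

*Encoding.* Let $\mathrm{Enc}_0$ be the identity on one bit. For a string with halves $w',w''$, let
$$\mathrm{Enc}_i(w'w'')=(y,H_iy),\qquad y=(\mathrm{Enc}_{i-1}(w'),\mathrm{Enc}_{i-1}(w'')).$$

*Constraints.* Take a complete binary tree with its root at level $h$ and its leaves at level $0$. A node at level $i$ holds a word $X$ of $n_i$ variables. If $i\ge1$, write $X=(X',X'')$ for its message and parity parts, and give the node a further word $Y$ of $2n_{i-1}$ variables. Impose the following conditions bit by bit.

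- At the root, $X=\mathrm{Enc}_h(w)$.
- At any other node, $X$ equals the half of its parent's $Y$ selected by the corresponding binary digit of $j$. Both children select the same half. Each scope includes both candidate bits.
- At each internal node, $Y=X'$ and $H_iY=X''$. Each parity equation is split into a chain of ternary constraints using auxiliary variables.
- At each leaf, $X=1$.

There are $O(h2^h)$ constraints, and each variable occurs $O(1)$ times. If $w_j=1$, the true encodings of the successively selected substrings satisfy all of them.

*Soundness.* Call a node at level $i$ good if at most $t_i/2$ of its constraints are violated. We claim that, along a path of good nodes from the root, $X$ differs from the true encoding in at most $t_i$ places.

This holds at the root. If it holds at level $i$, the error $e$ in $Y$ satisfies $|e|\le2t_i$ and $|H_ie|\le2t_i$. By (6), $|e|\le t_i/4=t_{i-1}/2$. A good child adds at most $t_{i-1}/2$ errors, which proves the claim.

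Since $t_0<1$, a fully good path forces $w_j=1$. So if $w_j=0$, every leaf has a bad ancestor, possibly itself. A node at level $i$ lies above $2^i$ leaves, so there are at least $c_12^h/(2h^2)$ violations.

Choose $h$ as large as $m$ permits. Pad the scopes with fresh variables, and pad the system with trivial constraints on fresh variables. ∎

**The conflict graph.** Create $k=16m$ vertices, one for each constraint, assignment to its scope, and sign $\pm$. Join two distinct vertices if they belong to the same constraint or disagree on a variable. The adjacency matrix $A$ has bounded degree, so $\|A\|\le C$.

Define $p^j\in\{0,1\}^k$ to indicate the satisfying assignments of the constraints that do not depend on $w$. Define $v^w\in\{0,\pm1\}^k$ on the remaining constraints as follows. For each satisfying assignment, one of its two copies gets $+1$ and the other $-1$, in either order. All other entries are zero.

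Put $u=p^j+v^w$, and let $e(S)$ count the edges inside $S$. Then
$$\max_{|S|=m}\Big[\sum_{a\in S}u_a-e(S)\Big]\ \begin{cases}=m&\text{if }w_j=1,\\ \le(1-g)m&\text{if }w_j=0.\end{cases}\tag{7}$$
The first case follows by choosing the positive copies of a satisfying assignment. For the second, delete at most $e(S)$ vertices to make $S$ independent. Each deletion loses weight at most one. The remaining vertices belong to distinct constraints and extend to a single assignment, so Lemma 6 applies.

**The dictionary.** Let $R=\lfloor k/\delta^2\rfloor$ and take arbitrary strings $w^1,\dots,w^R$. Let $V$ be the $k\times R$ matrix with columns $v^{w^i}$. Choose the orders of the signed copies independently at random. The standard norm bound for matrices with independent, centered, bounded entries (Vershynin, 2018), applied to the $+$ rows, gives a choice with $\|V\|\le C(\sqrt k+\sqrt R)$. Thus $\delta^2\|V\|^2/k\le C$.

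In $\mathbb R^k\oplus\mathbb R^R\oplus\mathbb R^k$, define points that do not depend on the strings:
$$x_{ij}=\tfrac13\big((\mathbf 1+\delta p^j)/\sqrt k,\ e_i,\ 0\big),\qquad i\le R,\ j\le\mu.$$
For a small absolute constant $\kappa$, define
$$F^\top=\big[\kappa I,\ \ \kappa\delta V/\sqrt k,\ \ Y\big],\qquad Y=\big((1-\kappa^2)I+\delta A-\kappa^2\delta^2VV^\top/k\big)^{1/2}.$$
The matrix under the square root is positive definite. We have $G=I+\delta A$, so $\Omega_\varphi(F)\le CC_\varphi m\delta^2$. Also
$$z:=F^\top x_{ij}=\frac{\kappa}{3\sqrt k}(\mathbf 1+\delta u),\qquad u=p^j+v^{w^i}.$$
Uniformly over $|S|=m$, the squared norm of the projection of $x_{ij}$ onto the span of $F_S$ is
$$z_S^\top(I+\delta A_{SS})^{-1}z_S=\frac{\kappa^2}{9k}\Big(m+2\delta\Big[\sum_{a\in S}u_a-e(S)\Big]+O(\delta^2m)\Big).$$
By (7), for $\delta\le cg$ the loss at $x_{ij}$ reveals $w^i_j$ with margin $cg\delta$. So these dictionaries shatter $R\mu\ge cm^2/(\delta^2\log m)$ points.

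Finally, take the orthogonal sum of $q$ such blocks. Atoms in one block cannot help reconstruct a point in another. Both the numbers of shattered points and the regularizer values add. This proves (b).

### B.2 PART (c): STORING BITS IN SMALL EIGENVALUES

Let $\beta=\lfloor b/C_2\rfloor$ for a large constant $C_2$. By the hypotheses we may assume $\beta\ge1$ and $p:=m-\beta-2\ge m/2$. Put $R=\rho-1-2p-3\beta\ge\rho/2$ and $D=12\cdot2^\beta m$. Take an arbitrary $R\times p$ table of integers $0\le\tau_{ij}<2^\beta$.

A code $\xi\in\mathbb R^\rho$ has *public* coordinates
$$\alpha_0,\quad(\alpha_i)_{i\le R},\quad(s_j)_{j\le p},\quad(v_l)_{l\le\beta},$$
and *private* coordinates $(u_l,u_l')_{l\le\beta}$ and $(y_j)_{j\le p}$. Let $\mathsf C\xi$ be the vector of residuals of the equations
$$\sum_{i\ge1}\alpha_i=\alpha_0,\qquad\sum_js_j=\alpha_0,\qquad u_l+u'_l+v_l=\alpha_0\quad(l\le\beta),$$
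$$y_j=\sum_{i\ge1}\tau_{ij}\alpha_i-\sum_l2^{l-1}(u_l+v_l)+D(\alpha_0-s_j)\quad(j\le p).\tag{8}$$
Define
$$F\xi=\Big(2D\,\mathsf C\xi,\ \ \xi_{\rm pub},\ \ \frac{(u,u')}{10\sqrt m},\ \ \frac y{20D\sqrt m}\Big).$$
Its Gram matrix has condition number at most $(2^\beta K)^C\le2^b$. Rescaling $F$ does not change the loss, and it puts all $\rho$ eigenvalues in $[2^{-b},1]$. The rescaled dictionary therefore lies in $\mathbb F(r)$.

For a triple $(i,j,l)$, let $t$ be the vector with ones at the public coordinates $\alpha_0,\alpha_i,s_j,v_l$ and zeros elsewhere. Use the unit vector $t/2$ as a data point, so that its loss is $\frac14\min_{\|\xi\|_0\le m}\|F\xi-t\|^2$.

**If bit $l$ of $\tau_{ij}$ is one.** Set these four coordinates to one. For each $l'\ne l$, set $u_{l'}=1$ if bit $l'$ is one, and $u'_{l'}=1$ otherwise. Define $y$ by (8), and set everything else to zero. Then $y_j=0$, all $|y_{j'}|\le2D$, and $\mathsf C\xi=0$. The code has at most $3+\beta+(p-1)=m$ nonzeros, and $\|F\xi-t\|^2\le1/50$.

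**Conversely,** suppose an $m$-sparse $\xi$ has $\|F\xi-t\|^2\le1/16$. Then every residual is at most $\nu=1/(8D)$ in absolute value. The public part is within $1/4$ of its target, and $|u_{l'}|\le2.5\sqrt m$ for all $l'$.

In particular $\alpha_0,\alpha_i,s_j,v_l$ are nonzero, and every triple $(u_{l'},u'_{l'},v_{l'})$ contains a nonzero entry. In each equation (8), the two sums have total magnitude at most $5\cdot2^\beta\sqrt m$. For $j'\ne j$, the last term is at least $D/2$, so $y_{j'}\ne0$.

This accounts for all $m$ nonzeros. Hence $y_j=0$, the other coordinates $\alpha_{i'}$ and $s_{j'}$ vanish, and each triple has exactly one nonzero entry.

Let $Z$ be the integer whose bit $l'$ is one exactly when that entry is $u_{l'}$ or $v_{l'}$. Its bit $l$ is one. Equation (8) for $j$ gives
$$|\tau_{ij}-Z|\,\alpha_0\le\nu(1+2^{\beta+1}+D)\le1/4.$$
As $\alpha_0\ge3/4$, we conclude that $\tau_{ij}=Z$. So bit $l$ of $\tau_{ij}$ is one.

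The $Rp\beta\ge c\rho mb$ points are therefore shattered with constant margin. ∎

## C PROOFS OF THEOREM 1 AND COROLLARY 1

Write $\mathcal D=K+m\min\{K,r/\varepsilon^2\}+m\mathcal B_\varphi(r)$.

**Upper bound.** For $\eta\ge c\varepsilon$ we have $m+\eta^{-2}\le C\varepsilon^{-2}$, so Lemma 1 gives metric entropy at most $C\Lambda^C\mathcal D/\eta^2$. Symmetrization and Dudley's entropy integral, truncated at $c\varepsilon$, yield
$$\Delta_N(r)\le\frac\varepsilon2+C\log^C\!\Big(\frac{KN(2+r)}\varepsilon\Big)\sqrt{\frac{\mathcal D}N}.$$
This proves the upper bound in (1).

**Lower bound.** Suppose $T\ge2$ points are shattered with margin $\gamma$. Sample uniformly from them, and let $\widehat p_j$ be the empirical frequencies. Choose the dictionary that realizes the signs of $1/T-\widehat p_j$. The thresholds contribute zero in expectation, so the mean absolute deviation of a binomial variable gives
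$$\Delta_N(r)\ge\gamma\sum_j\mathbb E|\widehat p_j-1/T|\ge c\gamma\min\{1,\sqrt{T/N}\}.$$
Thus
$$N_\varphi(\varepsilon,r)\ge c\gamma^2T/\varepsilon^2\quad\text{whenever }\varepsilon<c\gamma.\tag{9}$$

*First term.* Lemma 2(a) and (9) give $cK/\varepsilon^2$. If $m$ is bounded, then $\mathcal D=O(K)$ and we are done.

*Second term.* Take $\delta=C\varepsilon/g$. The condition $\delta\le cg$ holds because $\varepsilon\le c/\sqrt m$. Take $q=\lfloor c'\min\{K,r/\delta^2\}/m\rfloor$, with $c'$ depending on $C_\varphi$. If $q\ge1$, Lemma 2(b) and (9) give
$$N_\varphi(\varepsilon,r)=\widetilde\Omega\big(m\min\{K,r/\varepsilon^2\}/\varepsilon^2\big).$$
If $q=0$, then $m\min\{K,r/\varepsilon^2\}=\widetilde O(m^2)=\widetilde O(K)$, which the first term covers.

*Third term.* Let $(\rho,b)$ attain $\mathcal B_\varphi(r)$. If $\rho\ge8m$ and $b\ge C\log K$, apply Lemma 2(c) and (9). Otherwise $\rho b=\widetilde O(K)$, since $m^2\le K$. Admissibility also gives $\rho\le Cr$, so $\rho b\le Crm\le Cr/\varepsilon^2$. In this case the second term covers the third.

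**Gaussian kernel.** All our constructions are finite-dimensional. Extend each point to a unit vector using an extra coordinate orthogonal to the atoms. The map $w\mapsto\langle w,\cdot\rangle e^{-\|\cdot\|^2/2}$ is an isometry into the RKHS of $e^{-\|x-y\|^2/2}$. Applied to the atoms, it preserves the Gram matrix and multiplies each squared projection by $e^{-1}$. The same points are shattered, with margins divided by $e$. This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** Comparison with an orthonormal dictionary shows that $\Omega_{ld}(\widehat F)\le1/\lambda$. For comparators with $\Omega_{ld}(F)>1/\lambda$ the claim is trivial, since the loss is at most one.

As $\mathcal B_{ld}(r)\le Cr$, Lemma 1 gives metric entropy $\widetilde O(m(K+r)/\eta^2)$. Apply Dudley's integral, McDiarmid's inequality and a union bound over $r=2^jK$. With probability at least $1-\delta$, every $F$ with $\Omega_{ld}(F)\le1/\lambda$ satisfies
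$$|L(F)-\widehat L(F)|\le\widetilde O\Big(\sqrt{m(K+\Omega_{ld}(F))/N}\Big)\le\lambda\Omega_{ld}(F)+\mathcal E,$$
where $\mathcal E=\widetilde O(\sqrt{mK/N}+m/(\lambda N))$. For every such $F$,
$$L(\widehat F)\le\widehat L(\widehat F)+\lambda\Omega_{ld}(\widehat F)+\mathcal E\le\widehat L(F)+\lambda\Omega_{ld}(F)+\mathcal E\le L(F)+2\lambda\Omega_{ld}(F)+2\mathcal E.\qquad∎$$
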